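\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\exx}{\mathbf{E}}
\newcommand{\prr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mhat}{\widehat{\mu}}
\newcommand{\TA}{T_{\mathrm{A}}}
\newcommand{\TS}{T_{\mathrm{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Lipschitz sub-Gaussian mean estimation\\ via optimized perturbations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a mean estimator can be sub-Gaussian under heavy tails and still be as stable as the empirical mean. For $n$ observations in $\RR^d$ with finite, unknown covariance, and $1\le\log(1/\delta)\le n/400$, we construct an estimator with sub-Gaussian deviations at level $\delta$, up to an absolute constant. Its Lipschitz constant in the Frobenius norm, taken over all data sets, is at most $(1+400\log(1/\delta)/n)^{1/2}$ times that of the empirical mean, in every dimension. The estimator is the fixed point of a contraction, each step of which is a convex program. A variant is Lipschitz in the operator norm, at a cost logarithmic in the dimension. In contrast, stability under shifts of a single observation cannot be kept. If $\delta\le10^{-4}$ and $n/\log(1/\delta)$ is large enough, every sub-Gaussian estimator has a sensitivity to such shifts of order at least $\sqrt{\min\{d,\log(1/\delta)\}}$ times that of the empirical mean. Our estimator attains this order when $d\ge\log(1/\delta)$. Under a known bound on the second moment matrix, and for sensitivities above an absolute constant, we determine the optimal trade-off between sensitivity and deviations up to factors logarithmic in $d$.
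\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns estimation of the mean of a random vector about which nothing is known except that its covariance is finite. Estimators for this problem often replace the empirical mean inside a larger procedure, such as gradient descent \citep{HI19,PSBR20}. There they are evaluated again and again on inputs which move continuously. It then matters both how accurate the estimator is on a random sample and how it responds when the sample is moved.

Let $x_1,\ldots,x_n\in\RR^d$ be independent, with a common distribution having mean $\mu$ and covariance $\Sigma$. We collect them as the rows of a matrix $X$, whose row average is $\bar X$. Throughout, $L=\log(1/\delta)$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. An estimator $\mhat$ is \emph{sub-Gaussian at level $\delta$}, with constant $C_0$, if for every distribution with finite covariance
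\begin{align}\label{eqn:subG}
\prr\left\{|\mhat(X)-\mu|>C_0\left(\sqrt{\frac{\tr\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|L}{n}}\right)\right\}\le\delta.
\end{align}
This is how $\bar X$ behaves on Normal data, but $\bar X$ is far from satisfying (\ref{eqn:subG}) in general \citep{Cat12,DLLO16}. Lugosi and Mendelson \citep{LM19} showed that (\ref{eqn:subG}) is attainable in every dimension. Hopkins \citep{Hop20} attained it in polynomial time, and faster or more robust procedures followed \citep{CFB19,DL22,DKP20}; see \citep{ORT26} for recent work on iterative reweighting.

What the empirical mean does offer is stability. If the data move from $X$ to $X+H$, it moves by $\bar H$, and
\begin{align}\label{eqn:meanstable}
|\bar H|\le\frac{\|H\|}{\sqrt n}\le\frac{\|H\|_F}{\sqrt n},\qquad\qquad |\bar H|\le\frac1n\sum_{i=1}^n|h_i|.
\end{align}
To compare other estimators with the last bound, say that $\mhat$ has \emph{sensitivity at most $\Lambda$} if
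\begin{align}\label{eqn:sens}
|\mhat(X+H)-\mhat(X)|\le\frac{\Lambda}{n}\sum_{i=1}^n|h_i|\qquad\text{for all }X,H.
\end{align}
It is enough to check this when a single observation moves, so $\Lambda$ is a finite-sample version of Hampel's local-shift sensitivity \citep{Ham74}.

Our starting point is the work of Holland \citep{Hol19}, who perturbs each observation by multiplicative or additive noise, truncates softly, and integrates out the noise. The resulting estimators have closed forms, and at a fixed scale the Bernoulli and additive versions have sensitivity at most one. They are not sub-Gaussian, and he proposes them as an inexpensive component of high-dimensional learning algorithms. Truncating the norm of each observation \citep{CG18} also has sensitivity at most one. For the related method of clipped stochastic gradient descent, the bound of Das et al.\ \citep{DNPSV24} has $\sqrt{\|\Sigma\|\tr\Sigma}$ where (\ref{eqn:subG}) has $\|\Sigma\|$.

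On the other side, we know of no dimension-free Lipschitz bound for an estimator satisfying (\ref{eqn:subG}). Such estimators rely on tournaments, leading eigenvectors or solutions of semidefinite programs, and even the geometric median is a discontinuous function of the data \citep{DK09}. Existing stability results are of a different kind. Nietert et al.\ \citep{NGS24} and Pittas and Pensia \citep{PP24} show that the \emph{error bound} of a robust estimator degrades gracefully when every point is moved. This still allows the estimate to jump by as much as its own error. Kothari et al.\ \citep{KMV22} and Iverson et al.\ \citep{IKMS26} study the effect of replacing observations outright.

\paragraph{Our contributions}
We show that the two bounds on the left of (\ref{eqn:meanstable}) are compatible with sub-Gaussian deviations, and that in high dimensions the bound on the right is not. For $1\le L\le n/400$ we construct an estimator $\TA$, whose only parameter is $\delta$, which satisfies (\ref{eqn:subG}) with an absolute constant and also
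\begin{align}\label{eqn:headline}
|\TA(X+H)-\TA(X)-\bar H|\le20\sqrt{\frac Ln}\,\frac{\|H\|_F}{\sqrt n}\qquad\text{for all }X,H.
\end{align}
Thus the empirical mean can be made sub-Gaussian by adding a correction whose Lipschitz constant is a fraction $O(\sqrt{L/n})$ of its own. The estimator tolerates adversarial outliers at the optimal rate. It is not in closed form, but it can be approximated to any precision with polynomially many singular value decompositions. A second estimator satisfies (\ref{eqn:headline}) with the operator norm of $H$ and an extra factor of order $\sqrt{\log(2d)}$, provided $L\log(2d)\le cn$.

We then prove that for $\delta\le10^{-4}$ and $n/L$ large enough, every sub-Gaussian estimator has sensitivity of order at least $\sqrt{\min\{d,L\}}$. By (\ref{eqn:headline}) this is attained when $d\ge L$. More generally, over distributions with $\exx xx^\top\preceq I$, the best squared deviation available at sensitivity $\Lambda\ge11$ is
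\begin{align*}
\min\left\{1,\ \frac{d+L}{n}+\frac{\sqrt d}{\Lambda}\,\frac Ln\right\}
\end{align*}
up to factors logarithmic in $d$. The loss of $\sqrt d$ in the confidence term is therefore shared by all estimators of bounded sensitivity, however they are computed.

Section \ref{sec:estimator} defines the estimators, states two deterministic bounds and treats computation. Section \ref{sec:theory} contains the main results and an application to robust gradient descent. Section \ref{sec:conclusions} discusses what remains open. All proofs are in the appendix.

\section{The class of estimators}\label{sec:estimator}

Write $\|\cdot\|_q$ for the Schatten $q$-norm, so that $\|\cdot\|_2=\|\cdot\|_F$. Let $\one\in\RR^n$ be the vector of ones, and $D_w$ the diagonal matrix with diagonal $w$. The rows of $Z\in\RR^{n\times d}$ are $z_1,\ldots,z_n$, and $Z_G$ is $Z$ with the rows outside the index set $G$ set to zero. The letters $c,C$ denote positive absolute constants.

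As in \citep{Hol19} we perturb the data, but we optimize over the perturbation instead of averaging over it. Each observation is multiplied by a factor close to one, chosen to make a smoothed operator norm $N$ of the data matrix small. We consider two ways of smoothing. Each comes with an exponent $q$ and a smoothness constant $\beta$.
\begin{enumerate}
\item \textbf{Additive:} $q=2$, $\beta=1$, and
\begin{align}\label{eqn:NA}
N(A)^2=\min_{E}\left\{\|A-E\|^2+\|E\|_F^2\right\}.
\end{align}
\item \textbf{Schatten:} $q=\max\{2,\log\min\{n,d\}\}$, $\beta=q-1$, and $N(A)=\|A\|_q$.
\end{enumerate}
The analysis uses only the following properties.

\begin{lem}\label{lem:norms}
In both cases $N$ is a unitarily invariant norm, $f=N^2/2$ is differentiable, and for all $A,E\in\RR^{n\times d}$:
\begin{itemize}
\item[\textup{(N1)}] $\|A\|/\sqrt2\le N(A)\le\min\{\|A\|_q,\,e\|A\|\}$;
\item[\textup{(N2)}] $f(A+E)\le f(A)+\ip{\nabla f(A)}{E}+\frac\beta2\|E\|_q^2$;
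\item[\textup{(N3)}] $\nabla f(A)=AS$ for a matrix $S=S(A)\succeq0$ with $\tr(HSH^\top)\le\|H\|_q^2$ for all $H$.
\end{itemize}
\end{lem}

Fix a real number $k$ with $1\le k<n$. For $Z\in\RR^{n\times d}$, to be thought of as the sample minus a trial center, define
\begin{align}\label{eqn:program}
\lambda(Z)=\inf\left\{\frac{N(D_wZ)^2}{k-|\one-w|^2}\ :\ w\in\RR^n,\ |\one-w|^2<k\right\}.
\end{align}
The objective is the square of a non-negative convex function divided by a positive concave function, so it is convex. Call $Z$ \emph{degenerate} if it has at most $k$ non-zero rows.

\begin{lem}\label{lem:weights}
If $Z$ is degenerate then $\lambda(Z)=0$. Otherwise $\lambda=\lambda(Z)>0$, and (\ref{eqn:program}) has a unique minimizer $w$. With $S=S(D_wZ)$, it satisfies
\begin{align}\label{eqn:weights}
w_i=\frac{\lambda}{\lambda+z_i^\top Sz_i}\in(0,1],\qquad\sum_{i=1}^n(1-w_i)=k.
\end{align}
\end{lem}

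Using these weights, put
\begin{align*}
\Psi(Z)=\frac1n\sum_{i=1}^nw_i^2z_i,\qquad R(Z)=\Psi(Z)-\bar Z,
\end{align*}
with $\Psi(Z)=0$ for degenerate $Z$. Our estimator $T(X)$ is the solution $m\in\RR^d$ of
\begin{align}\label{eqn:T}
\Psi(X-\one m^\top)=0.
\end{align}
We write $\TA$ in the additive case and $\TS$ in the Schatten case. No scale has to be supplied, since $\lambda$ plays that role.

\begin{rmk}[Origins of the construction]
Reweighting to reduce the largest eigenvalue goes back to Diakonikolas et al.\ \citep{DKKLMS16}. Alternating a convex program for the weights with an update of the center is the scheme of Cheng et al.\ \citep{CDG19} and of Dalalyan and Minasyan \citep{DM22}, which are the estimators closest to ours. Strong convexity is used to stabilize weights in \citep{KMV22}, and Schatten norms replace the operator norm in \citep{JLT20}. Removing a prescribed total weight of order $L$ is a feature of the one-dimensional estimator of Lee and Valiant \citep{LV21}. What is specific to (\ref{eqn:program}) is that it leads to Lemma \ref{lem:lip} below, which holds for all matrices.
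\end{rmk}

\subsection{Two deterministic bounds}

The first bound is the main technical step of the paper.

\begin{lem}\label{lem:lip}
For all $Z,Z'\in\RR^{n\times d}$,
\begin{align*}
|R(Z')-R(Z)|\le\frac{10\sqrt{\beta k}}{n}\,\|Z'-Z\|_q.
\end{align*}
\end{lem}

Bounding the change of each score $z_i^\top Sz_i$ separately would bring in the lengths of the rows, and with them the dimension. The proof instead pairs the change in the scores with the change in the weights. By convexity the large term in this pairing has the favorable sign, and (N2) and (N3) control the rest.

The second bound says that $\Psi$ is close to the average over any large set of rows with small operator norm.

\begin{lem}\label{lem:compare}
For every $Z$ we have $|R(Z)|\le(2k/n)\max_i|z_i|$. If the set $G$ omits at most $k/2$ indices, then
\begin{align*}
\Big|\Psi(Z)-\frac1n\sum_{i\in G}z_i\Big|\le\frac{11\sqrt k}{n}\,\|Z_G\|.
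\end{align*}
\end{lem}

\subsection{Computing the estimators}

A shift of the center is a particular perturbation of $Z$. Lemma \ref{lem:lip} therefore also shows that re-centering is a contraction.

\begin{prop}[Estimator computation]\label{prop:comp}
Let $1\le k\le n/(400\beta)$. For every $X$, the map $\Gamma(m)=m+\Psi(X-\one m^\top)$ is $1/2$-Lipschitz on $\RR^d$, so (\ref{eqn:T}) has a unique solution. The estimator $T$ is invariant under permutations of the sample, and equivariant under translations, orthogonal maps and scalings.

Fix $\gamma>0$, let $m_0=\bar X$, and let $m_{j+1}=m_j+n^{-1}\sum_i\widetilde w_i^2(x_i-m_j)$, where $\widetilde w$ is any feasible point of (\ref{eqn:program}) for $Z=X-\one m_j^\top$ with value at most $\lambda(Z)+\gamma^2$. Then
\begin{align*}
|m_j-T(X)|\le2^{-j}\,\frac{\|X-\one\bar X^\top\|_F}{\sqrt n}+2\gamma.
\end{align*}
In real arithmetic, each $\widetilde w$ can be found in $O(n^2\log(2+\|Z\|_F/\gamma))$ steps of the ellipsoid method, with one singular value decomposition per step.
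\end{prop}

\section{Theoretical analysis}\label{sec:theory}

We first treat perturbations of the whole sample, for which stability is nearly free. We then turn to shifts of a single observation, for which it has a price.

\subsection{Moving the whole sample}

\begin{thm}[Lipschitz bounds]\label{thm:lip}
Let $1\le k\le n/(400\beta)$, and let $X,H\in\RR^{n\times d}$ be arbitrary.

Additive case:
\begin{align*}
|\TA(X+H)-\TA(X)-\bar H|&\le20\sqrt{\frac kn}\,\frac{\|H\|_F}{\sqrt n},\\
|\TA(X+H)-\TA(X)|&\le\sqrt{1+\frac{400k}{n}}\,\frac{\|H\|_F}{\sqrt n}.
\end{align*}
In particular, $\TA$ has sensitivity at most $1+20\sqrt k$.

Schatten case:
\begin{align*}
|\TS(X+H)-\TS(X)-\bar H|\le55\sqrt{\frac{qk}{n}}\,\frac{\|H\|}{\sqrt n}.
\end{align*}
\end{thm}

\begin{thm}[Deviation bounds]\label{thm:dev}
Let the rows of $X$ be iid with mean $\mu$ and finite covariance $\Sigma$, and let $\max\{1,L\}\le k\le n/(400\beta)$. For $T=\TA$ and for $T=\TS$, with probability at least $1-\delta$, every matrix $X'$ which differs from $X$ in at most $k/4$ rows satisfies
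\begin{align*}
|T(X')-\mu|\le C\left(\sqrt{\frac{\tr\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|k}{n}}\right).
\end{align*}
\end{thm}

Taking $k=L$ and $X'=X$ gives (\ref{eqn:subG}) and (\ref{eqn:headline}). If an adversary may replace a fraction $\eta$ of the sample, taking $k=L+4\eta n$ within the permitted range adds a term of order $\sqrt{\|\Sigma\|\eta}$. This is the optimal order under a covariance assumption; see \citep{DKP20}.

\begin{rmk}[Comparison with the empirical mean]
Taking $H=\one h^\top$ shows that no translation equivariant estimator has Lipschitz constant below $1/\sqrt n$ in the Frobenius norm. The constant of $\TA$ is thus optimal up to a factor $1+O(k/n)$. Proposition \ref{prop:comp} and Lemma \ref{lem:compare} also give $|T(X)-\bar X|\le(4k/n)\max_i|x_i-\bar X|$. For fixed $k$ and a fixed distribution with finite covariance this is $o(n^{-1/2})$ in probability, so $T$ obeys the same central limit theorem as $\bar X$.
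\end{rmk}

\begin{rmk}[Comparison of the two cases]
The bounds for $\TA$ do not involve $d$ at all. The bound for $\TS$ pays a logarithm, but it is much stronger for perturbations spread over many directions. If the rows of $H$ are isotropic Normal noise and $n\ge d$, then $\|H\|$ is smaller than $\|H\|_F$ by a factor of order $\sqrt d$.
\end{rmk}

\subsection{Moving one observation}

The sensitivity bound for $\TA$ grows like $\sqrt L$, whereas in one dimension a trimmed mean has bounded sensitivity. The next result shows that the growth cannot be avoided in high dimensions. It assumes nothing about the estimator except (\ref{eqn:sens}). Let $\mathcal{P}_d$ be the set of distributions on $\RR^d$ with $\exx xx^\top\preceq I$.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\mhat$ be any estimator with sensitivity at most $\Lambda\in(0,\infty)$.

Heavy-tailed case: let $\delta\le10^{-4}$, and suppose that $\prr\{|\mhat-\mu|>r\}\le\delta$ for every distribution in $\mathcal{P}_d$. If $K=\sqrt d/(10\Lambda)$ is at least $3$, then
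\begin{align*}
r^2\ge c\,\min\left\{1,\ \frac{K}{\log(K+1)}\,\frac Ln\right\}.
\end{align*}

Contaminated Normal case: let $\eta\in(0,1/2)$. Suppose that $\prr\{|\mhat-\mu|>r\}\le1/50$ whenever the sample is iid from $(1-\eta)\,\textup{Normal}(\mu,I)+\eta\,Q$, for any $\mu\in\RR^d$ and any distribution $Q$. Then, whatever the sample size,
\begin{align*}
r\,\Lambda\ge\frac{\eta\sqrt d}{13}.
\end{align*}
\end{thm}

\begin{cor}[Sensitivity of sub-Gaussian estimators]\label{cor:sens}
For every $C_0$ there are $c_1,C_1>0$ with the following property. If $\delta\le10^{-4}$ and $n\ge C_1L$, then an estimator satisfying (\ref{eqn:subG}) on $\RR^d$ can satisfy (\ref{eqn:sens}) only with $\Lambda\ge c_1\sqrt{\min\{d,L\}}$.
\end{cor}

For $d\ge L$ the sensitivity of $\TA$ therefore has the optimal order, and the factor $\sqrt{L/n}$ in (\ref{eqn:headline}) cannot be replaced by one of smaller order.

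\begin{rmk}[Where $\sqrt d$ comes from]
Informally, suppose that outliers lie along an unknown direction $v$. The estimator must reduce the weight of an observation as it moves a bounded distance along $v$. That observation also carries noise of length $\sqrt d$ in the other directions, so reducing its weight moves the estimate by about $\sqrt d/n$. For different observations these displacements are nearly orthogonal, which is why they do not add up in Theorem \ref{thm:lip}.
\end{rmk}

\subsection{Bernoulli noise and the optimal trade-off}

To match Theorem \ref{thm:lower} at smaller sensitivities we use the Bernoulli noise of \citep{Hol19}. Let $Y$ have rows $y_i=x_i\min\{1,B/|x_i|\}$, and let $\epsilon_1,\ldots,\epsilon_n$ be independent $\text{Bernoulli}(\pi)$ variables. With $\Psi$ built from the norm (\ref{eqn:NA}), define
\begin{align}\label{eqn:bagged}
T_{\mathrm B}(X)=\frac1\pi\,\exx_\epsilon\Psi(D_\epsilon Y).
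\end{align}
For a sum of truncated observations, integrating out Bernoulli noise only rescales the estimator. For $\Psi$ it acts like bagging \citep{Bre96}. Each thinned sample contains few outliers, so a small $k$ suffices, and it is $k$ that governs the sensitivity. We do not claim that (\ref{eqn:bagged}) can be evaluated exactly in polynomial time.

Let $r_*(\Lambda)$ be the infimum of those $r$ for which some estimator with sensitivity at most $\Lambda$ satisfies $\prr\{|\mhat-\mu|>r\}\le\delta$ on all of $\mathcal{P}_d$.

\begin{thm}[Sensitivity versus deviations]\label{thm:tradeoff}
For all $n,d\ge1$, $\delta\le10^{-4}$ and $\Lambda\ge11$,
\begin{align*}
c\min\left\{1,\frac{d+L}{n}+\frac{\sqrt d}{\Lambda\log(2d)}\frac Ln\right\}\le r_*(\Lambda)^2\le C\min\left\{1,\frac{d+L}{n}+\frac{\sqrt{d\log(2d)}}{\Lambda}\frac Ln\right\}.
\end{align*}
\end{thm}

\begin{rmk}[Simple estimators]
The lower bound covers the Bernoulli and additive estimators of \citep{Hol19} applied coordinate-wise, the norm truncation of \citep{CG18}, and any other estimator with bounded sensitivity. For large $n$, none of them is sub-Gaussian in high dimensions once $L$ is much larger than $\sqrt d\log d$.
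\end{rmk}

\subsection{Robust gradient descent}

Let $\ell_1,\ldots,\ell_n:\RR^d\to\RR$ be iid differentiable losses, and let $\mathcal{G}(\theta)$ be the matrix with rows $\nabla\ell_i(\theta)$. Suppose that at some fixed $\theta^*$ the gradient $\nabla\ell_1(\theta^*)$ has mean zero and finite covariance $\Sigma$. Given $0<a\le b$, call the sample \emph{regular} if $n^{-1}\sum_i\ell_i$ is $a$-strongly convex and $\|\mathcal{G}(\theta)-\mathcal{G}(\theta')\|_F\le b\sqrt n\,|\theta-\theta'|$ for all $\theta,\theta'$.

\begin{prop}[Convergence on a single sample]\label{prop:gd}
Let $\max\{1,L\}\le k\le n\,(a/(40b))^2$. For every regular sample, the update $\theta\mapsto\theta-\TA(\mathcal{G}(\theta))/b$ is a contraction with factor $1-a/(2b)$. Outside an event of probability at most $\delta$, if the sample is regular then the fixed point $\widehat\theta$ satisfies
\begin{align*}
|\widehat\theta-\theta^*|\le\frac Ca\left(\sqrt{\frac{\tr\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|k}{n}}\right).
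\end{align*}
\end{prop}

The iterates thus converge to a limit that does not depend on the starting point. Every step uses the same sample, and the deviation bound is needed only at $\theta^*$. No covering of the parameter space is involved.

\section{Conclusions and discussion}\label{sec:conclusions}

Under a finite covariance assumption, sub-Gaussian deviations can be had in every dimension with almost the Frobenius Lipschitz constant of the empirical mean, as long as $\log(1/\delta)$ is small compared with $n$. Bounded sensitivity to each single observation is a much stronger requirement. It costs a factor of about $\sqrt d$ in the confidence term of the squared deviation, which accounts for the gap between truncation methods and sub-Gaussian estimators.

Several questions remain. We do not know whether the factor $\sqrt q$ in the operator norm bound is necessary. The two sides of Theorem \ref{thm:tradeoff} differ by a power of $\log d$, and its upper bound uses a known second moment bound. Finally, we have not optimized constants or run experiments. The constant produced by the proof of Theorem \ref{thm:dev} is very large, and the ellipsoid method serves only to establish polynomial complexity. A fast solver for (\ref{eqn:program}) would be needed for use in large learning problems.

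\appendix

\section{Technical appendix}

\subsection{Auxiliary results}

Apart from textbook facts, we use three published inequalities.

\begin{itemize}
\item[(F1)] Ball, Carlen and Lieb \citep{BCL94}. For $q\ge2$ and matrices $A,E$,
\[
\|A+E\|_q^2+\|A-E\|_q^2\le2\|A\|_q^2+2(q-1)\|E\|_q^2.
\]
\item[(F2)] Bousquet \citep{Bou02}. Let $z_i$ be iid, and let $W=\sup_g|\sum_ig(z_i)|$ over a countable class of centered functions with $|g|\le1$. Put $\upsilon=n\sup_g\exx g^2+2\exx W$. For $x>0$,
\[
\prr\{W\ge\exx W+x\}\le\exp\{x-(\upsilon+x)\log(1+x/\upsilon)\}\le(e\upsilon/x)^x.
\]
\item[(F3)] Tropp \citep[Theorem 5.1.1]{Tro15}. For independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le B^2$,
\[
\exx\Big\|\sum_iM_i\Big\|\le(e-1)\Big\|\sum_i\exx M_i\Big\|+B^2\log d.
\]
\end{itemize}

The next lemma is a version of \citep[Theorem 1.4]{DKP20} without the logarithmic factor in the trace term. Its proof combines the duality argument of that paper with a rounding step in the manner of Depersin and Lecu\'e \citep{DL22}.

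\begin{lem}\label{lem:subset}
Let the rows of $Z$ be iid and centered with covariance $\Sigma$. Let $s>0$ and $r=\sqrt{\tr\Sigma/n}+\sqrt{\|\Sigma\|s/n}$. With probability at least $1-e^{-s}$ there is a set $G$, omitting at most $s/4$ indices, such that
\begin{align*}
\Big|\sum_{i\in G}z_i\Big|\le Cnr,\qquad\sqrt s\,\|Z_G\|\le Cnr.
\end{align*}
\end{lem}

\begin{proof}
We may assume $\Sigma\ne0$. Let $\alpha\in(0,1)$ be a small absolute constant, and put $t=s/96$ and $\zeta_i=\alpha sz_i/(nr)$. Let $\psi$ be the projection of $\RR$ onto $[-1,1]$, so that $|y-\psi(y)|\le y^2/4$. Consider the class of functions $g(\zeta)=\psi(\ip\zeta\omega)$ and $g(\zeta)=\psi(\ip\zeta\omega)^2$, where $|\omega|=1$. By continuity it may be treated as countable. For each such $g$, both $n|\exx g|$ and $n\exx g^2$ are at most $n\exx\ip{\zeta_1}{\omega}^2\le\alpha^2s$.

Let $W=\sup_g|\sum_i(g(\zeta_i)-\exx g)|$. The functions $\psi$ and $\psi^2$ vanish at zero and have Lipschitz constants $1$ and $2$. Symmetrization and contraction \citep[Theorem 4.12]{LT91} give $\exx W\le12\,(n\exx|\zeta_1|^2)^{1/2}\le12\alpha s$. Apply (F2) to $W/2$, with $\upsilon\le13\alpha s$ and $x=t/2$:
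\begin{align*}
\prr\{W\ge12\alpha s+t\}\le(2496\,e\alpha)^{s/192}.
\end{align*}
Choose $\alpha$ so that the right-hand side is at most $e^{-s}$ and $13\alpha s\le t$. Then with probability at least $1-e^{-s}$,
\begin{align}\label{eqn:event}
\sum_i\psi(\ip{\zeta_i}{\omega})\le2t\quad\text{and}\quad\sum_i\psi(\ip{\zeta_i}{\omega})^2\le2t\qquad\text{for all }|\omega|=1.
\end{align}

Fix a sample satisfying (\ref{eqn:event}). Let $U\succeq0$ have trace one, with eigenvalues $u_j$ and orthonormal eigenvectors $e_j$. Take the unit vector $\omega=\sum_j\pm\sqrt{u_j}\,e_j$ with independent uniform signs. Then $y=\ip{\zeta_i}{\omega}$ has $\exx y^2=\tau_i:=\zeta_i^\top U\zeta_i$ and $\exx y^4\le3\tau_i^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\exx\psi(y)^2\ge\exx\frac{y^2}{1+y^2}\ge\frac{\tau_i}{1+3\tau_i}\ge\frac13\,\frac{\tau_i}{1+\tau_i}.
\end{align*}
Summing over $i$ gives $\sum_i\tau_i/(1+\tau_i)\le6t$. The minimax theorem now yields
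\begin{align*}
\min_{v\in[0,1]^n}\Big\{\Big\|\sum_iv_i^2\zeta_i\zeta_i^\top\Big\|+|\one-v|^2\Big\}=\max_U\sum_i\min_{v_i}\{v_i^2\tau_i+(1-v_i)^2\}=\max_U\sum_i\frac{\tau_i}{1+\tau_i}\le6t.
\end{align*}
Take a minimizer $v$ and let $G=\{i:v_i\ge1/2\}$. This set omits at most $24t=s/4$ indices, and $\|\sum_{i\in G}\zeta_i\zeta_i^\top\|\le24t\le s$. For any unit vector $\omega$,
\begin{align*}
\sum_{i\in G}\ip{\zeta_i}{\omega}\le\sum_{i=1}^n\psi(\ip{\zeta_i}{\omega})+24t+\frac14\sum_{i\in G}\ip{\zeta_i}{\omega}^2\le32t\le s.
\end{align*}
Returning from $\zeta_i$ to $z_i$ gives both claims with $C=1/\alpha$.
\end{proof}

The lower bounds rest on the following correlation inequality. It is in the spirit of tracing arguments from differential privacy \citep{DSSUV15}, with a Lipschitz condition in place of privacy.

\begin{lem}\label{lem:corr}
Let $F:(\RR^d)^M\to\RR^d$ be bounded and $\varkappa$-Lipschitz in each of its $M$ arguments. Let $v\sim\textup{Normal}(0,I/d)$, let $g_i\sim\textup{Normal}(0,I)$, and let $a_i$ be real with mean zero and variance $V$, all independent. With $y_i=a_iv+g_i$,
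\begin{align*}
\exx\ip{F(y_1,\ldots,y_M)}{v}\le\frac{M\varkappa V}{\sqrt d}.
\end{align*}
\end{lem}

\begin{proof}
Given $a_1,\ldots,a_M$, the centered vector $v-d^{-1}\sum_ia_ig_i$ is jointly Normal with $y_1,\ldots,y_M$. Its covariance with $y_j$ is $a_jI/d-a_jI/d=0$. It is therefore conditionally independent of $(y_1,\ldots,y_M)$, and
\begin{align*}
\exx\ip Fv=\frac1d\sum_{i=1}^M\exx\,a_i\ip F{g_i}.
\end{align*}
Let $F^{(i)}$ be the value of $F$ when $y_i$ is replaced by $g_i$. The pair $(F^{(i)},g_i)$ is independent of $a_i$, and $|F-F^{(i)}|\le\varkappa|a_i||v|$. Hence
\begin{align*}
\exx\,a_i\ip F{g_i}=\exx\,a_i\ip{F-F^{(i)}}{g_i}\le\varkappa V\,\exx|v|\,\exx|g_i|\le\varkappa V\sqrt d.
\end{align*}
Summing over $i$ completes the proof.
\end{proof}

\subsection{Proofs for section \ref{sec:estimator}}

We use repeatedly that a unitarily invariant norm does not increase under multiplication by $D_w$ with $w\in[0,1]^n$.

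\begin{proof}[Proof of Lemma \ref{lem:norms}]
In the additive case, $N$ is the quotient of the norm $(\|A_1\|^2+\|A_2\|_F^2)^{1/2}$ under $(A_1,A_2)\mapsto A_1+A_2$. So it is a norm, and it is clearly unitarily invariant. Taking $E=0$ gives $N(A)\le\|A\|$, and the triangle inequality gives $\|A\|\le\sqrt2N(A)$. The function $f$ is the Moreau envelope of $\|\cdot\|^2/2$. It is therefore differentiable, its gradient is the minimizer $E$ in (\ref{eqn:NA}), and this gradient is $1$-Lipschitz in the Frobenius norm. This gives (N2). For the minimizer put $t=\|A-E\|$. Then $A-E$ is the Frobenius projection of $A$ onto the operator norm ball of radius $t$, which clips the singular values at $t$. Hence $E=AS$ with $S=\sum_j(1-t/s_j)_+v_jv_j^\top$, where $s_j$ are the non-zero singular values of $A$ and $v_j$ its right singular vectors. Since $0\preceq S\preceq I$, (N3) holds.

In the Schatten case, (N1) follows from $\min\{n,d\}^{1/q}\le e$. We have $\nabla f(A)=AS$ with $S=\|A\|_q^{2-q}(A^\top A)^{(q-2)/2}$ for $A\ne0$, and $S=0$ for $A=0$. H\"older's inequality gives $\tr(SH^\top H)\le\|S\|_{q/(q-2)}\|H\|_q^2\le\|H\|_q^2$, which is (N3). By (F1), the continuous function $t\mapsto f(A+tE)-\beta t^2\|E\|_q^2/2$ is midpoint concave, hence concave. It lies below its tangent at zero, which is (N2).
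\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
If $Z$ is degenerate, take $w_i=t\in(0,1)$ on the non-zero rows and $w_i=1$ elsewhere. The objective is at most $t^2N(Z)^2/(k(2t-t^2))$, which tends to zero with $t$.

If $Z$ is not degenerate, then $D_wZ=0$ forces $|\one-w|^2>k$. By compactness,
\begin{align}\label{eqn:cZ}
c_Z:=\min\{N(D_wZ):|\one-w|^2\le k\}>0.
\end{align}
The objective thus tends to infinity at the boundary of the ball, the infimum is attained, and $\lambda>0$. By the definition of $\lambda$, the function
\begin{align}\label{eqn:Phi}
\Phi(w)=N(D_wZ)^2+\lambda|\one-w|^2
\end{align}
is at least $\lambda k$ on all of $\RR^n$, with equality at each minimizer of (\ref{eqn:program}). Since $\Phi$ is strongly convex, the minimizer is unique.

Write $u=\one-w$, $A=D_wZ$ and $J=\nabla f(A)=AS$, with rows $J_i$. The condition $\nabla\Phi(w)=0$ reads
\begin{align}\label{eqn:kkt}
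\ip{J_i}{z_i}=\lambda u_i,\qquad i=1,\ldots,n.
\end{align}
As $\ip{J_i}{z_i}=w_i\,z_i^\top Sz_i$, this gives the formula for $w_i$. Euler's identity gives $N(A)^2=\ip JA=\lambda\sum_iw_iu_i$. We also have $N(A)^2=\lambda(k-|u|^2)$. Comparing the two shows that $\sum_iu_i=k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
\emph{Step 1: a consequence of smoothness.} Let $J=\nabla f(A)$ and $J'=\nabla f(A')$. For any $E$, convexity and (N2) give
\begin{align*}
f(A)+\ip J{A'-E/2-A}&\le f(A'-E/2)\le f(A')-\ip{J'}{E/2}+\tfrac\beta8\|E\|_q^2,\\
f(A')+\ip{J'}{A+E/2-A'}&\le f(A+E/2)\le f(A)+\ip J{E/2}+\tfrac\beta8\|E\|_q^2.
\end{align*}
Adding these, we obtain
\begin{align}\label{eqn:threepoint}
\ip{J'-J}{A'-A-E}\ge-\tfrac\beta4\|E\|_q^2.
\end{align}

\emph{Step 2: the change in the weights.} Let $Z$ be non-degenerate and $Z'=Z+H$, where $h=\|H\|_q$ is small enough that $Z'$ is also non-degenerate. Keep the notation $w,u,A,J,S,\lambda$ of the previous proof, with primes for $Z'$. Put $\sigma=\sqrt\lambda$ and $\nu=k-|u|^2\in(0,k]$, so that $N(A)=\sigma\sqrt\nu$. Let $\Delta=w'-w$.

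Subtract (\ref{eqn:kkt}) for $Z$ from (\ref{eqn:kkt}) for $Z'$, multiply by $\Delta_i$ and sum over $i$. This gives
\begin{align}\label{eqn:pairing}
\ip{J'-J}{D_\Delta Z'}+\sum_i\Delta_i\ip{J_i}{h_i}=-\lambda|\Delta|^2+(\lambda'-\lambda)\ip\Delta{u'}.
\end{align}
Since $D_\Delta Z'=A'-A-D_wH$, the first term is at least $-\beta h^2/4$ by (\ref{eqn:threepoint}). For the second term, let $a_i=w_iz_i$. Then $J_i=Sa_i$, and (\ref{eqn:kkt}) gives $a_i^\top Sa_i=\lambda w_iu_i\le\lambda/4$. By the Cauchy--Schwarz inequality and (N3),
\begin{align*}
\sum_i\ip{J_i}{h_i}^2\le\sum_i(a_i^\top Sa_i)(h_i^\top Sh_i)\le\frac\lambda4\tr(HSH^\top)\le\frac{\lambda h^2}{4}.
\end{align*}
Using also $|u'|\le\sqrt k$, we deduce from (\ref{eqn:pairing}) that
\begin{align*}
(\sigma|\Delta|)^2\le\frac{\beta h^2}{4}+\sigma|\Delta|\left(\frac h2+\frac{\sqrt k\,|\lambda'-\lambda|}{\sigma}\right).
\end{align*}
For non-negative numbers, $x^2\le y^2+xz$ implies $x\le y+z$. Therefore
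\begin{align}\label{eqn:Delta}
\sigma|\Delta|\le\sqrt\beta\,h+\frac{\sqrt k\,|\lambda'-\lambda|}{\sigma}.
\end{align}

\emph{Step 3: the change in the scale.} Use $w$ as a feasible point for $Z'$, and $w'$ as a feasible point for $Z$. Since $N(H)\le h$,
\begin{align}\label{eqn:scale}
\sigma'\le\sigma+\frac{h}{\sqrt\nu},\qquad\sigma\le\sigma'+\frac{h}{\sqrt{\nu'}}.
\end{align}
Let $H\to0$ with $Z$ fixed. By (\ref{eqn:cZ}) we have $\sqrt{\nu'}=N(A')/\sigma'\ge(c_Z-h)/\sigma'$, which stays away from zero by the first inequality in (\ref{eqn:scale}). Hence $\sigma'\to\sigma$. Then (\ref{eqn:Delta}) shows that $w'\to w$, so $\nu'\to\nu$ and $A'\to A$. Returning to (\ref{eqn:scale}), we get $|\lambda'-\lambda|/\sigma\le(2+o(1))h/\sqrt\nu$. Multiplying (\ref{eqn:Delta}) by $\sqrt\nu$ now yields
\begin{align}\label{eqn:NDelta}
N(A)\,|\Delta|\le(3+o(1))\sqrt{\beta k}\,h.
\end{align}

\emph{Step 4: the change in $R$.} We have the identity
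\begin{align*}
n(R(Z')-R(Z))=\sum_i(w_i^2-1)h_i+(D_wZ'+A')^\top\Delta.
\end{align*}
By (\ref{eqn:weights}), $\sum_i(1-w_i^2)^2\le\sum_i(1-w_i^2)\le2k$, so the first term has length at most $\sqrt{2k}\,h$. For the second term, $\|D_wZ'+A'\|\to2\|A\|\le2\sqrt2N(A)$, and (\ref{eqn:NDelta}) applies. Altogether
\begin{align}\label{eqn:local}
\limsup_{H\to0}\frac{|R(Z+H)-R(Z)|}{\|H\|_q}\le\frac{7\sqrt2\,\sqrt{\beta k}}{n}\le\frac{10\sqrt{\beta k}}{n}.
\end{align}

\emph{Step 5: from local to global.} For every $Z'$ we have $|\Psi(Z')|\le\sqrt{2k\lambda(Z')/n}$, because $n\Psi(Z')=A'^\top w'$ when $Z'$ is non-degenerate. As an infimum of continuous functions, $\lambda(\cdot)$ is upper semicontinuous, and it vanishes at degenerate matrices. So $R$ is continuous there as well as elsewhere.

If $Z$ has no zero row, each row vanishes at most once on the segment from $Z$ to any $Z'$. The segment thus contains only finitely many degenerate matrices. The mean value inequality, applied with (\ref{eqn:local}) between them, proves the claim for such $Z$. These $Z$ are dense, so the general case follows by continuity.
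\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
If $Z$ is degenerate, then $\Psi(Z)=0$ and every sum of rows has at most $k$ non-zero terms. Hence $n|R(Z)|\le k\max_i|z_i|$ and $|\sum_{i\in G}z_i|\le\sqrt k\|Z_G\|$, which proves both claims.

Otherwise the first claim follows from $\sum_i(1-w_i^2)\le2k$. For the second, let $v$ be the indicator vector of $G$. It is feasible in (\ref{eqn:program}), so $\lambda\le2N(Z_G)^2/k$. By (N1),
\begin{align*}
\|D_wZ\|\le\sqrt{2\lambda k}\le2N(Z_G)\le2e\|Z_G\|.
\end{align*}
Now $\sum_i(w_i^2-v_i^2)z_i=(D_wZ+Z_G)^\top(w-v)$ and $|w-v|\le(1+2^{-1/2})\sqrt k$. The claim follows since $(2e+1)(1+2^{-1/2})\le11$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
We have $\Gamma(m)=\bar X+R(X-\one m^\top)$ and $\|\one m^\top\|_q=\sqrt n|m|$. By Lemma \ref{lem:lip}, $\Gamma$ is Lipschitz with constant $\kappa:=10\sqrt{\beta k/n}\le1/2$. Banach's theorem gives a unique fixed point $T(X)$, and
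\begin{align}\label{eqn:banach}
|T(X)-m|\le2\,|\Psi(X-\one m^\top)|\qquad\text{for all }m.
\end{align}
The weights do not change when $Z$ is scaled or its rows undergo a common orthogonal map, and they are permuted along with the rows. Together with uniqueness in (\ref{eqn:T}), this gives the stated symmetries. Since $R(0)=0$, inequality (\ref{eqn:banach}) at $m=\bar X$ and Lemma \ref{lem:lip} give $|m_0-T(X)|\le\|X-\one\bar X^\top\|_F/\sqrt n$.

The error bound now follows by induction if $|m_{j+1}-\Gamma(m_j)|\le\gamma$. Put $\sigma=\sqrt{\lambda(Z)}$, and note that $\|D_{\widetilde w}Z\|\le\sqrt{2k}(\sigma+\gamma)$. If $Z$ is degenerate, the error of the step is at most $\sqrt{2k}\,\gamma(\sqrt n+\sqrt k)/n\le\gamma$. Otherwise, with $\Phi$ as in (\ref{eqn:Phi}), we have $\Phi(\widetilde w)\le\Phi(w)+\gamma^2k$. Strong convexity gives $\sigma|\widetilde w-w|\le\gamma\sqrt k$, and feasibility gives $|\widetilde w-w|\le2\sqrt k$. The error of the step is then at most
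\begin{align*}
\frac1n\|D_{\widetilde w}Z+D_wZ\|\,|\widetilde w-w|\le\frac{\sqrt{2k}}{n}(2\sigma+\gamma)|\widetilde w-w|\le\frac{4\sqrt2\,k\gamma}{n}\le\gamma.
\end{align*}

Finally, on the ball $|\one-w|\le\sqrt k/2$ the objective of (\ref{eqn:program}) is at most $3\|Z\|_F^2$. Shrink this ball towards a point of value at most $\lambda+\gamma^2/2$, by the factor $\min\{1,\gamma^2/(6\|Z\|_F^2)\}$. By convexity, every point of the resulting ball has value at most $\lambda+\gamma^2$. The volume argument for the ellipsoid method \citep[Section 2.2]{Bub15}, started from the ball of radius $\sqrt k$, gives the stated number of steps. The proof of Lemma \ref{lem:norms} shows that $f$ and $\nabla f$ are obtained from one singular value decomposition; in the additive case $t$ minimizes the piecewise quadratic function $t^2+\sum_j(s_j-t)_+^2$.
\end{proof}

\subsection{Proofs for section \ref{sec:theory}}

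\begin{proof}[Proof of Theorem \ref{thm:lip}]
Let $H^\circ=H-\one\bar H^\top$, $m=T(X)$ and $m'=T(X+H^\circ)=T(X+H)-\bar H$. The matrices $X$ and $X+H^\circ$ have the same row average, so the fixed point equations give
\begin{align*}
m'-m=R(X+H^\circ-\one m'^\top)-R(X-\one m^\top).
\end{align*}
By Lemma \ref{lem:lip}, $|m'-m|\le\kappa(\|H^\circ\|_q/\sqrt n+|m'-m|)$, where $\kappa=10\sqrt{\beta k/n}\le1/2$. Thus
\begin{align*}
|T(X+H)-T(X)-\bar H|\le20\sqrt{\frac{\beta k}{n}}\,\frac{\|H^\circ\|_q}{\sqrt n}.
\end{align*}
In the additive case, $\|H\|_F^2=n|\bar H|^2+\|H^\circ\|_F^2$. This gives the first bound directly, and the second by the Cauchy--Schwarz inequality. The sensitivity bound follows from $\|H\|_F\le\sum_i|h_i|$. In the Schatten case, use $\|H^\circ\|_q\le e\|H^\circ\|\le e\|H\|$ and $20e\le55$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dev}]
Apply Lemma \ref{lem:subset} to $Z=X-\one\mu^\top$ with $s=k$. It provides a set $G$ with probability at least $1-e^{-k}\ge1-\delta$. Let $G'$ consist of the indices in $G$ at which $X'$ agrees with $X$. Then $G'$ omits at most $k/2$ indices, $\|Z_{G'}\|\le\|Z_G\|$, and $|\sum_{i\in G\setminus G'}z_i|\le\sqrt k\|Z_G\|$. By (\ref{eqn:banach}) and Lemma \ref{lem:compare},
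\begin{align*}
|T(X')-\mu|\le2|\Psi(X'-\one\mu^\top)|\le\frac2n\Big(\Big|\sum_{i\in G}z_i\Big|+12\sqrt k\,\|Z_G\|\Big).
\end{align*}
The bounds of Lemma \ref{lem:subset} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both cases use the same comparison. Draw $v\sim\text{Normal}(0,I/d)$, and then draw a sample from a law depending on $v$. Suppose that, for some $\rho>0$ and $\bar a\in[0,1]$,
\begin{align}\label{eqn:accurate}
\prr\{|\mhat-\bar a\rho v|>r\mid v\}\le1/50\qquad\text{whenever }|v|\le5.
\end{align}
Let $F$ be the projection of $\mhat$ onto the centered ball of radius $5\rho$. It still has sensitivity at most $\Lambda$. When $|v|\le5$, the distance $|F-\bar a\rho v|$ is at most $r$ outside the event in (\ref{eqn:accurate}), and always at most $10\rho$. When $|v|>5$, we have $|F-\bar a\rho v||v|\le2\rho|v|^2\le2\rho|v|^4/25$. Since $\exx|v|\le1$, $\exx|v|^2=1$ and $\exx|v|^4\le3$,
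\begin{align}\label{eqn:corrlower}
\exx\ip Fv\ge\bar a\rho-r-\frac\rho5-\frac{6\rho}{25}=(\bar a-0.44)\rho-r.
\end{align}

\emph{Heavy-tailed case.} Put
\begin{align*}
j=\frac{L}{2\log(K+1)},\qquad p=\min\left\{1,\frac{(K+1)j}{100n}\right\},\qquad\rho=\frac{\sqrt p}{8}.
\end{align*}
Let $x_i=\xi_i(a_iv+g_i)/(8\sqrt p)$, where $\xi_i\sim\text{Bernoulli}(p)$, $g_i\sim\text{Normal}(0,I)$ and $a_i\in\{1,-K\}$ are independent. We compare two laws. Under $P_v$ the value $a_i=-K$ has probability $(K+1)^{-2}$, and under $Q_v$ it has probability $(K+1)^{-1}$.

Under $P_v$ we have $\bar a:=\exx a_i=K/(K+1)\ge3/4$ and $\exx a_i^2\le2$. So $x_i$ has mean $\bar a\rho v$, and $\exx x_ix_i^\top\preceq(51/64)I$ when $|v|\le5$. For such $v$ the event $\mathcal{E}=\{|\mhat-\bar a\rho v|>r\}$ has $P_v(\mathcal{E})\le\delta$.

Let $O$ be the number of indices with $\xi_ia_i=-K$. The likelihood ratio of $Q_v$ to $P_v$, for the variables $(\xi_ia_i,g_i)_{i\le n}$ which determine the sample, is at most $(K+1)^O$. Splitting according to whether $O\le j$, and using Markov's inequality,
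\begin{align*}
Q_v(\mathcal{E})\le(K+1)^j\delta+\frac{np}{(K+1)j}\le\sqrt\delta+\frac1{100}\le\frac1{50}.
\end{align*}
Thus (\ref{eqn:accurate}) holds under $Q_v$, and (\ref{eqn:corrlower}) gives $\exx\ip Fv\ge0.31\rho-r$.

Under $Q_v$, however, $a_i$ has mean zero and variance $K$. Apply Lemma \ref{lem:corr} conditionally on $\xi$, with $M=\sum_i\xi_i$ and $\varkappa=\Lambda/(8n\sqrt p)$. Since $\exx M=np$,
\begin{align*}
\exx\ip Fv\le\frac{\rho\Lambda K}{\sqrt d}=\frac\rho{10}.
\end{align*}
Hence $r\ge\rho/5=\sqrt p/40$, which is the claim.

\emph{Contaminated Normal case.} Let $\rho=\eta\sqrt d/(4\Lambda)$ and $x_i=a_iv+g_i$, where $a_i=\rho$ with probability $1-\eta$ and $a_i=-\rho(1-\eta)/\eta$ otherwise. Given $v$, this is an $\eta$-contamination of $\text{Normal}(\rho v,I)$, so (\ref{eqn:accurate}) holds with $\bar a=1$. The $a_i$ have mean zero and variance at most $\rho^2/\eta$. By (\ref{eqn:corrlower}) and Lemma \ref{lem:corr},
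\begin{align*}
0.56\rho-r\le\frac{\Lambda\rho^2}{\eta\sqrt d}=\frac\rho4.
\end{align*}
Therefore $r\ge0.31\rho\ge\eta\sqrt d/(13\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sens}]
Restrict the estimator to data in a subspace of dimension $d'=\min\{d,\lfloor L\rfloor\}$, and project its output onto that subspace. This preserves (\ref{eqn:sens}). By (\ref{eqn:subG}), the deviation on $\mathcal{P}_{d'}$ is at most $r=2C_0\sqrt{L/n}$. Let $K=\sqrt{d'}/(10\Lambda)$. If $C_1$ is large enough, then $r^2$ is smaller than the constant $c$ of Theorem \ref{thm:lower}. That theorem then shows that either $K<3$ or $K/\log(K+1)\le4C_0^2/c$. In both cases $K$ is bounded in terms of $C_0$ alone. Since $d'\ge\min\{d,L\}/2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
The class $\mathcal{P}_d$ contains $\text{Normal}(\mu,I/2)$ for $|\mu|^2\le1/2$. The standard Fano and two-point bounds for this family \citep[Chapter 2]{Tsy09} give $r_*^2\ge c\min\{1,(d+L)/n\}$. If $\sqrt d/(10\Lambda)<3$, this already implies the lower bound. Otherwise combine it with Theorem \ref{thm:lower}, noting that $\log(K+1)\le\log(2d)$.

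For the upper bound, the zero estimator shows that $r_*\le1$, so we may assume $8L<n$. Use (\ref{eqn:bagged}) with
\begin{align*}
k=\min\{(\Lambda-1)^2/100,\ 8L\}\in[1,n),\qquad\pi=\frac{k}{8L}.
\end{align*}
If $x_i$ moves by $h$, then $y_i$ moves by at most $|h|$. By Lemma \ref{lem:lip}, $\Psi(D_\epsilon Y)$ moves by at most $\epsilon_i(1+10\sqrt k)|h|/n$. Averaging over $\epsilon$ and dividing by $\pi$ shows that $T_{\mathrm B}$ has sensitivity at most $1+10\sqrt k\le\Lambda$.

Let $\mu_B=\exx y_1$ and $r=\sqrt{(d+L)/n}$. We have $\exx y_1y_1^\top\preceq I$ and $|\mu_B|\le1$. The Cauchy--Schwarz and Markov inequalities give
\begin{align*}
|\mu_B-\mu|\le\prr\{|x_1|>B\}^{1/2}\le\sqrt d/B.
\end{align*}
Apply Lemma \ref{lem:subset} to $Y-\one\mu_B^\top$ with $s=L$, and then undo the centering. With probability at least $1-\delta$ there is a set $G$, omitting at most $L/4$ indices, such that
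\begin{align}\label{eqn:goodY}
\Big|\frac1n\sum_{i\in G}y_i-\mu_B\Big|\le Cr,\qquad\sqrt L\,\|Y_G\|\le Cnr.
\end{align}
Fix such a sample. Let $O=\sum_{i\notin G}\epsilon_i$ and
\begin{align*}
\mathcal{D}=\Big|n\Psi(D_\epsilon Y)-\sum_{i\in G}\epsilon_iy_i\Big|,\qquad\text{so that}\qquad\Big|T_{\mathrm B}-\frac1n\sum_{i\in G}y_i\Big|\le\frac{\exx_\epsilon\mathcal{D}}{\pi n}.
\end{align*}
If $O\le k/2$, Lemma \ref{lem:compare} with the set $G\cup\{i:\epsilon_i=0\}$ gives $\mathcal{D}\le11\sqrt k\|D_\epsilon Y_G\|$. When $k=8L$ this always applies and $\pi=1$. In that case we take $B=\infty$, and (\ref{eqn:goodY}) gives $|T_{\mathrm B}-\mu|\le Cr$.

Suppose now that $k<8L$, so that $\sqrt k\ge\Lambda/11$. If $O>k/2$, the first part of Lemma \ref{lem:compare} gives $\mathcal{D}\le(2k+O)B\le5OB$. Since $O\le e^{O/2}$ and $\exx_\epsilon O\le k/32$,
\begin{align*}
\exx_\epsilon\big[O\,;\,O>k/2\big]\le e^{-k/4}\,\exx_\epsilon e^O\le e^{-k/4+(e-1)k/32}\le1.
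\end{align*}
By (F3), $\exx_\epsilon\|D_\epsilon Y_G\|^2\le2\pi\|Y_G\|^2+B^2\log d$. Combining these bounds with (\ref{eqn:goodY}),
\begin{align*}
\frac{\exx_\epsilon\mathcal{D}}{\pi n}\le\frac{11\sqrt k\,\big(\sqrt{2\pi}\,\|Y_G\|+B\sqrt{\log d}\big)+5B}{\pi n}\le Cr+\frac{CLB\sqrt{\log(2d)}}{n\Lambda}.
\end{align*}
It follows that $|T_{\mathrm B}-\mu|\le Cr+\sqrt d/B+CLB\sqrt{\log(2d)}/(n\Lambda)$. The choice $B^2=(n\Lambda/L)\sqrt{d/\log(2d)}$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gd}]
Let $g(\theta)$ be the row average of $\mathcal{G}(\theta)$. For a regular sample, $g$ is $b$-Lipschitz and is the gradient of an $a$-strongly convex function. So $\theta\mapsto\theta-g(\theta)/b$ is $(1-a/b)$-Lipschitz. By Theorem \ref{thm:lip}, the map $\theta\mapsto\TA(\mathcal{G}(\theta))-g(\theta)$ has Lipschitz constant at most $20b\sqrt{k/n}\le a/2$. The update is therefore a contraction with factor $1-a/(2b)$. Its fixed point satisfies
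\begin{align*}
|\widehat\theta-\theta^*|\le\frac2a\,|\TA(\mathcal{G}(\theta^*))|.
\end{align*}
The rows of $\mathcal{G}(\theta^*)$ are iid with mean zero and covariance $\Sigma$, so Theorem \ref{thm:dev} completes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BCL94} K.~Ball, E.~A. Carlen, and E.~H. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115.

\bibitem{Bou02} O.~Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334.

\bibitem{Bre96} L.~Breiman (1996). Bagging predictors. \emph{Machine Learning}, 24.

\bibitem{Bub15} S.~Bubeck (2015). Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8.

\bibitem{Cat12} O.~Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48.

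\bibitem{CG18} O.~Catoni and I.~Giulini (2018). Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308.

\bibitem{CDG19} Y.~Cheng, I.~Diakonikolas, and R.~Ge (2019). High-dimensional robust mean estimation in nearly-linear time. In \emph{SODA}.

\bibitem{CFB19} Y.~Cherapanamjeri, N.~Flammarion, and P.~L. Bartlett (2019). Fast mean estimation with sub-Gaussian rates. In \emph{COLT}.

\bibitem{DM22} A.~S. Dalalyan and A.~Minasyan (2022). All-in-one robust estimator of the Gaussian mean. \emph{Annals of Statistics}, 50.

\bibitem{DNPSV24} A.~Das, D.~Nagaraj, S.~Pal, A.~S. Suggala, and P.~Varshney (2024). Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.

\bibitem{DL22} J.~Depersin and G.~Lecu\'e (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics}, 50.

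\bibitem{DLLO16} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44.

\bibitem{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart (2016). Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}.

\bibitem{DKP20} I.~Diakonikolas, D.~M. Kane, and A.~Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618.

\bibitem{DK09} S.~Durocher and D.~Kirkpatrick (2009). The projection median of a set of points. \emph{Computational Geometry}, 42.

\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan (2015). Robust traceability from trace amounts. In \emph{FOCS}.

\bibitem{Ham74} F.~R. Hampel (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69.

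\bibitem{Hol19} M.~J. Holland (2019). Distribution-robust mean estimation via smoothed random perturbations. arXiv:1906.10300.

\bibitem{HI19} M.~J. Holland and K.~Ikeda (2019). Better generalization with less data using robust gradient descent. In \emph{ICML}.

\bibitem{Hop20} S.~B. Hopkins (2020). Mean estimation with sub-Gaussian rates in polynomial time. \emph{Annals of Statistics}, 48.

\bibitem{IKMS26} V.~Iverson, G.~Kamath, A.~Mouzakis, and A.~Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

\bibitem{JLT20} A.~Jambulapati, J.~Li, and K.~Tian (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In \emph{NeurIPS}.

\bibitem{KMV22} P.~K. Kothari, P.~Manurangsi, and A.~Velingker (2022). Private robust estimation by stabilizing convex relaxations. In \emph{COLT}.

\bibitem{LT91} M.~Ledoux and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

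\bibitem{LV21} J.~C.~H. Lee and P.~Valiant (2021). Optimal sub-Gaussian mean estimation in $\RR$. In \emph{FOCS}.

\bibitem{LM19} G.~Lugosi and S.~Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Annals of Statistics}, 47.

\bibitem{NGS24} S.~Nietert, Z.~Goldfeld, and S.~Shafiee (2024). Robust distribution learning with local and global adversarial corruptions. In \emph{COLT}.

\bibitem{ORT26} R.~I. Oliveira, Z.~F. Rico, and P.~Thompson (2026). The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.

\bibitem{PP24} T.~Pittas and A.~Pensia (2024). Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv preprint.

\bibitem{PSBR20} A.~Prasad, A.~S. Suggala, S.~Balakrishnan, and P.~Ravikumar (2020). Robust estimation via robust gradient estimation. \emph{Journal of the Royal Statistical Society, Series B}, 82.

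\bibitem{Tro15} J.~A. Tropp (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8.

\bibitem{Tsy09} A.~B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}
}

\end{document}
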